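# Exact Error Decay Exponents for Quantised Distributed Quadratic Optimisation under Symmetric or Aggregate Rate Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper studies how fast consensus based, constant step-size gradient descent can converge on a quadratic Network Utility Maximisation (NUM) problem when the links between agents have finite average data rates. Philip, Alpcan, Jin and Palaniswami stated a universal lower bound on the error decay exponent of this algorithm. Assuming that each agent's own state enters its update unquantised and with a non-zero coefficient, we replace their bound by the exact optimal exponent in three settings: any connected graph whose edges have equal rates in both directions, any tree with arbitrary rates, and any connected graph with an aggregate rate budget. For arbitrary rates on $N$ agents, our bound is tight up to a factor $O(\log^2N\log\log N)$ in the rates. The lower bound allows adaptive quantisers and coding across links, and holds for almost every initial state. The matching scheme uses memoryless, time-varying quantisers designed from the problem data, including the limit point. It applies whenever the initial state has a density and a finite moment of order above two. We also determine the weight matrices for which the earlier bound is valid.

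## I. INTRODUCTION

Networked devices, such as vehicles agreeing on a convoy velocity, often have to optimise a common objective by exchanging short messages with their neighbours. Their speed of convergence depends on the quantisers in use. A designer therefore needs a limit that holds for all quantisers, and needs to know whether that limit can be reached.

Philip, Alpcan, Jin and Palaniswami [1] studied such a limit for distributed gradient descent on a quadratic NUM problem. For $N$ agents with curvatures $a_i$, step-size $\alpha$, weight matrix $W$ and aggregate data rate $R$, their Theorem 2 states that the error decay exponent (EDE) of an optimum achieving quantisation scheme satisfies

$$\mathrm{EDE}\ \ge\ \frac2N\Big(\sum_{i=1}^N\log(1+\alpha a_i)+\log|\det W|-R\Big).\tag{1}$$

This bound does not depend on how the rate is distributed over the graph, is void when $W$ is singular, and comes without a matching scheme.

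### A. Contributions

Under the assumptions of Section II, we prove for every quantisation scheme and every initial density that

$$\mathrm{EDE}\ \ge\ \max_{S\ne\emptyset}\ \frac2{|S|}\Big(\sum_{i\in S}\log\big|(1+\alpha a_i)W_{ii}\big|-\frac12R_S\Big),\tag{2}$$

where $R_S$ is the total rate of the directed links with an end in the set of agents $S$. Compared with (1), the rate term is halved, the worst group of agents replaces the network average, and the diagonal of $W$ replaces its determinant. The factor $\frac12$ arises because information about an agent's state must leave that agent and come back. Theorem 1 proves a refinement of (2), both in mean square and for almost every trajectory.

We then construct quantisers that attain (2) whenever each edge has the same rate in both directions and the initial state has a moment of order above two (Theorems 2 and 3). The same construction gives the exact exponent on trees and under an aggregate budget. For all other rates, it meets the refined bound once the rates are multiplied by a polylogarithmic factor.

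These quantisers see only the sender's current state, so they belong to the class defined in [1]. They are designed with knowledge of the limit point, as that class permits. Their purpose is to show that no better universal bound exists.

Finally, for a given $W$, we show that (1) is valid for all utilities and rates if and only if $|\det W|\le\prod_iW_{ii}$. In that case (2) exceeds it by at least $R/N$.

### B. Literature Review

The unquantised algorithm is a variant of the one analysed in [2]. The entropy power method of [1] comes from Nair and Evans [3], and was applied to primal-dual NUM algorithms by Nekouei, Alpcan, Nair and Evans [4]. The latter work is the closest to our lower bound. It uses the diagonal of the iteration matrix, and bounds the primal and dual blocks separately by the rates they receive. In the present model, that reasoning gives (2) with $\frac12R_S$ replaced by the total rate received by members of $S$. Theorem 1 contains this bound as a special case.

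Quantisers that preserve linear convergence are designed in [5], [6]. Lin, Kostina and Hassibi [7] give converses and asymptotically optimal schemes for a worker communicating with a server. Rate conditions for stabilising decentralised linear plants are derived in [8]. To our knowledge, the optimal exponent of the quantised consensus iteration has not been determined before.

Several of our tools are borrowed. Combining input-output relations with submodularity of entropy is a network coding technique [9], [10]. Recovering each node's value from what it receives is the theme of Riis's guessing games [11]. Signalling through the state is a familiar idea in decentralised control (see [12]), as is enlarging a quantiser's range to capture an unbounded state [13]. The result for arbitrary rates uses the graph decomposition of [14], whose method goes back to Seymour [15].

### C. Notation

Logarithms are natural, $H$ is Shannon entropy, and $u^+=\max(u,0)$. For numbers $u_j$ and an index set $J$, we write $u(J)=\sum_{j\in J}u_j$. For random variables $X_j$, the symbol $X_J$ is the tuple indexed by $J$. All maps are Borel measurable.

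Section II describes the model. Section III proves the lower bound, Section IV constructs the quantisers, and Section V derives the optimal exponent. Sections VI and VII contain an example and concluding remarks.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Inter-Agent Communication Model

The agents form a connected undirected graph $(\mathcal N,\mathcal E)$ with $N\ge2$ nodes, and $\mathcal N_i$ is the set of neighbours of $i$. Each edge gives two directed *links*, and $\mathcal L$ is the set of all links. A *cycle* is a simple directed cycle of links, with $i\to j\to i$ allowed. A *bridge* is an edge whose removal disconnects the graph.

The matrix $W$ is doubly stochastic, with $W_{ij}>0$ exactly when $j=i$ or $j\in\mathcal N_i$.

### B. The Optimisation Problem

The objective to be maximised is $\sum_i(\frac{a_i}2x^2+c_ix)$, where the $a_i\le0$ are not all zero. Put $d_i=1+\alpha a_i$. We assume throughout that $0<\alpha<2/\max_i|a_i|$ and that every $d_i\neq0$. The unquantised algorithm is

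$$x_i(k+1)=d_i\sum_jW_{ij}x_j(k)+\alpha c_i .$$

The matrix $(|d_i|W_{ij})$ is irreducible and substochastic, with a row sum below one. Hence the iteration has a unique fixed point $x^*$, called $\mathbf x_{\rm limit}$ in [1]. We set

$$e_k=x(k)-x^*,\qquad b_i=d_iW_{ii},\qquad \lambda_i=-\log|b_i|\in(0,\infty).$$

### C. Quantisation Schemes

With quantised communication, agent $i$ uses a value $q_{ji}(k)$ in place of its neighbour's state $x_j(k)$:

$$x_i(k+1)=b_ix_i(k)+d_i\sum_{j\in\mathcal N_i}W_{ij}\,q_{ji}(k)+\alpha c_i .\tag{3}$$

*Definition 1:* In a *quantisation scheme*, link $l=(j,i)$ carries at time $k$ a symbol from a predetermined finite set $\mathcal A_l^k$. The symbol is a function of $x_j(0)$ and of the symbols received by $j$ before time $k$. The value $q_{ji}(k)$ is a function of the symbols received by $i$, on any link, up to and including time $k$. These functions may depend on $k$ and on the problem data.

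The scheme is *memoryless* if $q_{ji}(k)=Q_{ji}^k(x_j(k))$ for a map $Q^k_{ji}$ with finite range $\mathcal A_l^k\subset\mathbb R$. It is *optimum achieving* (OA) if $x(k)\to x^*$ for every $x(0)$.

Memoryless schemes are the ones defined in [1]. No rate is charged there for an agent's own state, and we take that state to be unquantised. If it could be replaced by an arbitrary value free of charge, one could force $x(1)=x^*$ at zero rate.

Following [1], we say that a scheme has rates at most $r\in[0,\infty)^{\mathcal L}$ if

$$\limsup_{k\to\infty}\frac{L_l^k}{k}\le r_l\quad\text{for all }l,\qquad\text{where } L_l^k=\sum_{t<k}\log|\mathcal A_l^t| .$$

For a random initial state, the exponent of a scheme is

$$\mathrm{EDE}=\liminf_{k\to\infty}\frac1k\log E\|e_k\|_2^2 .$$

## III. LIMITS IMPOSED BY QUANTISED COMMUNICATION

### A. A Universal Lower Bound

For $S\subseteq\mathcal N$ and $F\subseteq\mathcal L$, let $Z(S,F)$ be the set of links that have an end in $S$ and lie on a cycle avoiding $F$. Define

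$$\Phi(S)=\min_{F\subseteq\mathcal L}\Big\{r(F)+\tfrac12\,r\big(Z(S,F)\big)\Big\},\qquad \Gamma(r)=\min_{S\ne\emptyset}\frac{\lambda(S)+\Phi(S)}{|S|}.\tag{4}$$

**Theorem 1:** For every quantisation scheme with rates at most $r$, and for Lebesgue-almost every $x(0)$,

$$\liminf_{k\to\infty}\frac1k\log\|e_k\|_2^2\ \ge\ -2\Gamma(r).$$

If $x(0)$ has a density, then also $\mathrm{EDE}\ge-2\Gamma(r)$.

The choice $F=\emptyset$ gives (2). Taking $F$ to be all links received by members of $S$ gives the bound discussed in Section I-B. The theorem requires neither finite differential entropy nor the OA property.

### B. Proof of Theorem 1

Fix a horizon $k$, and let $M_l$ be the string sent on link $l$ at times $0,\dots,k-1$. Induction on time gives the following causality property.

**(C)** For any set $U$ of agents, the strings sent by its members are determined by their initial states and the strings on links entering $U$ from outside.

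We also use Shearer's inequality [16]: if each element of $J$ lies in at least two of the sets $J_g\subseteq J$, then $2H(M_J|Y)\le\sum_gH(M_{J_g}|Y)$ for discrete random variables.

**Lemma 1:** Let $T$ be a non-empty set of initial vectors that agree outside $S$. Suppose that, on $T$, the coordinate $x_i(0)$ of each $i\in S$ is determined by the strings received by $i$. Then, for every $F\subseteq\mathcal L$,

$$\log|T|\le L^k(F)+\tfrac12L^k\big(Z(S,F)\big).$$

*Proof:* The strings determine the point of $T$, so $T$ is finite. Let the initial vector $X$ be uniform on $T$.

Order the strongly connected components $U_1,U_2,\dots$ of $(\mathcal N,\mathcal L\setminus F)$ so that no link outside $F$ leads to an earlier component. Put

$$Y_t=(M_F,X_{U_1},\dots,X_{U_{t-1}}).$$

All links entering $U_1\cup\dots\cup U_{t-1}$ belong to $F$. By (C), $Y_t$ determines every string sent from this union. Links into $U_t$ from later components also belong to $F$. Thus $Y_t$ determines all strings entering $U_t$.

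Let $Z_t$ consist of the links outside $F$ with both ends in $U_t$ and at least one end in $S$. The set $Z(S,F)$ is the disjoint union of the $Z_t$. Split $U_t$ into blocks, namely the singletons of $U_t\cap S$ and the set $U_t\setminus S$ if it is non-empty. For a block $g$, let $I_g$ and $O_g$ be the links of $Z_t$ that enter and leave $g$.

A link entering $g$ comes from outside $U_t$, or lies in $F$, or lies in $I_g$. Hence $(Y_t,M_{I_g})$ determines all strings entering $g$. It then determines $X_g$, by hypothesis if $g\subseteq S$, and because $X_g$ is constant otherwise. By (C), it also determines $M_{O_g}$.

Every link of $Z_t$ joins two different blocks, so it lies in exactly two of the sets $I_g\cup O_g$. Therefore

$$\begin{aligned}2H(X_{U_t}|Y_t)&\le2H(M_{Z_t}|Y_t)\le\sum_gH(M_{I_g\cup O_g}|Y_t)\\&=\sum_gH(M_{I_g}|Y_t)\le L^k(Z_t).\end{aligned}$$

The chain rule gives $\log|T|=H(X)\le H(M_F)+\sum_tH(X_{U_t}|Y_t)$, which proves the lemma. □

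Now let $S$ and $F$ attain the minima in (4), and let $\gamma>\Gamma(r)$. Fix the initial coordinates outside $S$. Let $G_k\subseteq\mathbb R^S$ be the set of remaining initial coordinates for which $\|e_k\|_2\le e^{-\gamma k}$.

By (3), $x_i(k)$ equals $b_i^kx_i(0)$ plus a function of the strings received by $i$. On $G_k$, these strings therefore confine $x_i(0)$ to an interval of length $2e^{(\lambda_i-\gamma)k}$.

Put $h_i=3e^{(\lambda_i-\gamma)k}$. Such an interval contains at most one point of any translate of $h_i\mathbb Z$. So Lemma 1 applies to each non-empty set

$$T_u=G_k\cap\Big(u+\prod_{i\in S}h_i\mathbb Z\Big).$$

Integrating $|T_u|$ over $u\in\prod_{i\in S}[0,h_i)$ gives

$$\mathrm{vol}(G_k)\le3^{|S|}\exp\Big(k\big(\lambda(S)-\gamma|S|\big)+L^k(F)+\tfrac12L^k\big(Z(S,F)\big)\Big).$$

The exponent is at most $-k|S|(\gamma-\Gamma(r))+o(k)$, so these volumes are summable. By the Borel–Cantelli lemma and Fubini's theorem, almost every $x(0)\in\mathbb R^N$ satisfies $\|e_k\|_2>e^{-\gamma k}$ for all large $k$.

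If $x(0)$ has a density, it follows that $\Pr[\|e_k\|_2>e^{-\gamma k}]\to1$. Hence $E\|e_k\|_2^2\ge\frac12e^{-2\gamma k}$ for large $k$. Letting $\gamma$ decrease to $\Gamma(r)$ along a sequence proves both claims. □

### C. Comparison with the Determinant Bound

**Corollary 1:** Fix $W$. If $|\det W|\le\prod_iW_{ii}$, then the right side of (2) exceeds that of (1) by at least $R/N$ whenever all $d_i>0$. Otherwise, there are utilities and a memoryless OA scheme that violate (1).

*Proof:* For the first claim, take $S=\mathcal N$ in (2).

For the second, let $\omega=\frac12\min_jW_{jj}$ and choose $a_i$ so that $d_i=\omega/W_{ii}$. The constant quantisers $Q_{ji}^k\equiv x_j^*$ have zero rate and give $e_k=\omega^ke_0$. For a standard Gaussian initial state,

$$\mathrm{EDE}=2\log\omega=\frac2N\sum_i\log(d_iW_{ii}),$$

which is below the right side of (1). □

*Remark 1:* By Hadamard's inequality, the first case covers every symmetric positive semidefinite $W$, including the weights suggested in [1]. The second case occurs, for example, with two agents and $W_{11}=W_{22}=0.1$. The determinant enters [1, eq. (18)] because the unquantised update is used there. Once the messages are fixed, the Jacobian of (3) is $\mathrm{diag}(b_i)$.

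## IV. A MEMORYLESS OPTIMUM ACHIEVING SCHEME

### A. Achievable Exponents

*Definition 2:* The rates $r$ *support* $\gamma>0$ if there are numbers $f_{i,C}\ge0$, indexed by the agents $i$ and the cycles $C$ through $i$, such that

$$\sum_Cf_{i,C}\ge\gamma-\lambda_i\quad(i\in\mathcal N),\qquad\sum_{(i,C):\,l\in C}f_{i,C}\le r_l\quad(l\in\mathcal L).\tag{5}$$

**Theorem 2:** Suppose that $r$ supports $\gamma$. Then there are a memoryless scheme with rates at most $r$ and a constant $\kappa$ with the following property. For each $\eta>0$ there is $\kappa_\eta$ such that, for all $x(0)\in\mathbb R^N$ and all $k$,

$$\|e_k\|_2\le\kappa_\eta\,(1+\|e_0\|_2)^{1+\eta}\,e^{-\gamma k+\kappa\sqrt k}.$$

In particular, the scheme is OA. If $x(0)$ has a finite moment of order above two, then $\limsup_k\frac1k\log E\|e_k\|_2^2\le-2\gamma$.

To describe the scheme, put $z_i(k)=b_i^{-k}(x_i(k)-x_i^*)$. Subtracting the fixed point equation from (3) gives

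$$z_i(k+1)=z_i(k)+\sum_{j\in\mathcal N_i}u_{ji}(k),\qquad u_{ji}(k)=b_i^{-k-1}d_iW_{ij}\big(q_{ji}(k)-x_j^*\big).$$

Both substitutions are invertible and affine. Choosing a memoryless quantiser is thus the same as choosing $u_{ji}(k)$ as a function of $z_j(k)$, with a range of the same size. This remains true after each coordinate is rescaled by a known positive constant. We say that *$j$ adds $u_{ji}(k)$ to $i$*. An idle link adds zero and costs nothing.

There are two difficulties. A relay can store a message only in its own state, which must later be restored without doubling the rate. Also, the agents must agree on the scale of an unbounded error without having any memory. We treat these in turn.

### B. Cancelling Digits around a Cycle

**Lemma 2:** Let $v_0\to v_1\to\dots\to v_p\to v_0$ be a cycle, let $B\ge2$ and $m\ge1$ be integers, and let $s_v>0$ be given for each agent $v$. There is a memoryless procedure of $m+p$ steps, using only the links of this cycle, with the following properties.

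1. In each step, each link uses at most $2^NB$ values. Every value that can be added to $v$ has magnitude at most $2^NBs_v$.
2. Suppose that the starting states satisfy $|y_v|<s_v$ for all $v$. Then $|y_v|\le2^NBs_v$ throughout. At the end, $|y_{v_0}|<B^{-m}s_{v_0}$ and every other state has its starting value.

*Proof:* By rescaling, assume that all $s_v=1$. Define the signed digits

$$D_t(y)=\mathrm{sgn}(y)\big(\lfloor B^t|y|\rfloor\bmod B\big)\qquad(1\le t\le m),$$

and put $D_t(y)=0$ for all other integers $t$. For a sequence $A$, write $(\Delta A)_t=A_{t+1}-A_t$. Number the steps $t=1-p,\dots,m$. In step $t$ the following actions take place simultaneously.

- Agent $v_0$ adds $2(\Delta^pD(y_{v_0}))_t$ to $v_1$, using its current state.
- Each $v_h$ with $h\ge1$ finds the integer $n_h$ with $|y_{v_h}-2n_h|<1$ and $|n_h|\le2^{p-1}(B-1)$. It takes $n_h=0$ if there is none.
- For $1\le h<p$, agent $v_h$ adds $2n_h$ to $v_{h+1}$. If $t\ge1$, agent $v_p$ adds $-n_pB^{-t}$ to $v_0$.

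A $j$th difference of a digit sequence is an integer of magnitude at most $2^j(B-1)$. Since $p\le N-1$, property 1 follows.

For property 2, let $\bar y_v$ be the starting states and put $A_t=D_t(\bar y_{v_0})$. We claim that at the start of step $t$,

$$y_{v_0}=\bar y_{v_0}-\sum_{s<t}A_sB^{-s},\qquad y_{v_h}=\bar y_{v_h}+2(\Delta^{p-h}A)_t\quad(1\le h\le p).\tag{6}$$

At $t=1-p$, these expressions involve only digits with index at most zero, so (6) holds.

Assume (6) at step $t$. Removing leading digits leaves the later signed digits unchanged, so $D_s(y_{v_0})=A_s$ for $s\ge t$. Since $|\bar y_{v_h}|<1$, each relay finds $n_h=(\Delta^{p-h}A)_t$. Hence $v_0$ receives $-A_tB^{-t}$, and each relay $v_h$ receives $2(\Delta^{p-h+1}A)_t$. The identity

$$(\Delta^jA)_t+(\Delta^{j+1}A)_t=(\Delta^jA)_{t+1}$$

now gives (6) at $t+1$.

The bounds on the intermediate states follow from (6). At $t=m+1$ all the differences vanish, and the first $m$ digits of $\bar y_{v_0}$ have been removed. □

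Each message to a relay thus writes a new value and erases the previous one at the same time.

### C. Proof of Theorem 2

Let $\delta_i=\sum_Cf_{i,C}$. Below, $\kappa$ denotes constants that may change from line to line but do not depend on time or on $x(0)$.

Divide time into epochs $n=n_0,n_0+1,\dots$, where epoch $n$ starts at time $k_n$ and has $n$ steps, and $k_{n_0}=0$. During epoch $n$ we use the coordinates $w_i=e^{\delta_ik_n}z_i$. Let $V_n$ be the value of $\max(1,\|w\|_\infty)$ at the start of the epoch.

*1) The quantisers:* Fix a power of two $\kappa_0>(4N)^N$. In epoch $n$, put

$$B=2^{\lceil\sqrt n\rceil},\qquad K=2^{N+2}B,\qquad\mathcal P=\{1,2,4,\dots,2^{n^3}\}.$$

For real $u$, let $\pi(u)$ be the least element of $\mathcal P$ that is at least $|u|$. Let $\sigma(u)$ be the element $P\in\mathcal P$ with $|u-KP|\le KP/4$; these intervals are disjoint. Each function is zero if no such element exists.

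Number the agents so that each $i>1$ has a neighbour $\mathrm{par}(i)<i$, and set $\mathrm{par}(1)=2$. An epoch consists of four stages, followed by idle steps.

- **Stage 1.** For $N$ steps, each agent $i$ adds $2\pi(w_i)$ to every neighbour.
- **Stage 2.** Agent 1 adds $K\kappa_0\pi(w_1)$ to agent 2. Then, for $i=1,3,4,\dots,N$ in this order, $\mathrm{par}(i)$ adds $K\sigma(w_{\mathrm{par}(i)})$ to $i$.
- **Stage 3.** For each pair $(i,C)$ with $f_{i,C}>0$ in turn, run Lemma 2 on $C$ with $v_0=i$ and $m=\lceil nf_{i,C}/\log B\rceil$. The deterministic bounds $s_v$ start at 1, and $s_i$ is divided by $B^m$ after the run. Where the lemma tells $v$ to add $\varphi(y_v)$, it adds $\sigma(w_v)\,\varphi\big(w_v/\sigma(w_v)-K\big)$, or zero if $\sigma(w_v)=0$.
- **Stage 4.** In one simultaneous step, $\mathrm{par}(i)$ adds $-K\sigma(w_{\mathrm{par}(i)})$ to $i$, for every $i$.

Every action depends only on time and on the sender's current state. The stages take $O(\sqrt n)$ steps, so they fit into the epoch when $n_0$ is large enough.

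*2) The rates:* A link uses at most $n^3+2$ values per step in Stages 1, 2 and 4, and at most $(n^3+2)2^NB$ in Stage 3. A run for $(i,C)$ therefore costs each link of $C$ at most

$$(m+N)\big(\log B+O(\log n)\big)=nf_{i,C}+O(\sqrt n\log n).$$

By (5), link $l$ spends at most $nr_l+o(n)$ in epoch $n$. Since $k_{n+1}/k_n\to1$, the scheme has rates at most $r$.

*3) Regular epochs:* Call epoch $n$ *regular* if $2\kappa_0^2V_n\le2^{n^3}$, and consider such an epoch.

Since $\pi(u)\le2\max(1,|u|)$, each step of Stage 1 multiplies $\max(1,\|w\|_\infty)$ by at most $4N$. Throughout this stage we thus have $\|w\|_\infty<\kappa_0V_n\le 2^{n^3}$, and hence $\pi(w_i)\ge\max(1,|w_i|)$.

Let $\mu$ be the starting value of $\|w\|_\infty$. All amounts added in Stage 1 are non-negative, so all states remain at least $-\mu$. An agent with $|w_i|\ge\mu$ therefore raises each neighbour to at least $\mu$ for the rest of the stage. Some agent starts with $|w_i|=\mu$, and a walk of length between 1 and $N$ leads from it to agent 1. So $w_1\ge\mu$ at the end of Stage 1.

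At that moment, $P=\kappa_0\pi(w_1)$ satisfies

$$\kappa_0V_n\le P\le2\kappa_0^2V_n .$$

In particular $P\in\mathcal P$, and $|w_i|<P$ for all $i$.

By induction along the order of Stage 2, each agent receives exactly $KP$ in that stage. Afterwards $w_i=P(K+y_i)$ with $|y_i|<1$.

As long as $|y_i|\le K/4=2^NB$, we have $\sigma(w_i)=P$. By induction on the steps, Stage 3 therefore applies Lemma 2 exactly to the variables $y_i$, and it ends with $|y_i|<e^{-\delta_in}$. Stage 4 subtracts $KP$ from every state and leaves $w_i=Py_i$.

Passing to the next epoch multiplies $w_i$ by $e^{\delta_in}$. Hence

$$V_{n+1}\le2\kappa_0^2V_n\qquad\text{in a regular epoch.}\tag{7}$$

Moreover, $\|w\|_\infty\le2KP$ throughout the epoch.

*4) Irregular epochs:* Every amount that can be added has magnitude at most $K\kappa_02^{n^3}$. In an irregular epoch this is less than $2K\kappa_0^3V_n$, and each agent receives at most $Nn$ amounts. Together with part 3, this shows that in every epoch

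$$\|w\|_\infty\le e^{\kappa n}V_n\ \text{ throughout},\qquad V_{n+1}\le e^{\kappa n}V_n .\tag{8}$$

Write $V=V_{n_0}=\max(1,\|e_0\|_\infty)$. By (8), $V_n\le Ve^{\kappa n^2}$. An irregular epoch therefore satisfies $n^3\log2<\log V+\kappa n^2$, which forces

$$n\le\kappa(1+\log V)^{1/3}.$$

The product of the factors $e^{\kappa n}$ over all irregular epochs is thus at most $\exp(\kappa(1+\log V)^{2/3})\le\kappa_\eta V^\eta$. Using (7) for the other epochs, we obtain

$$V_n\le\kappa_\eta V^{1+\eta}e^{\kappa n}.$$

*5) The error:* For $k_n\le k<k_{n+1}$, the last bound and (8) give

$$|x_i(k)-x_i^*|=e^{-\lambda_ik-\delta_ik_n}|w_i|\le\kappa_\eta V^{1+\eta}\,e^{-(\lambda_i+\delta_i)k+\kappa n}.$$

Here $\lambda_i+\delta_i\ge\gamma$ and $n\le\kappa(1+\sqrt k)$, which proves the error bound. For the mean square claim, choose $\eta$ with $E\|x(0)\|_2^{2+2\eta}<\infty$. □

## V. THE OPTIMAL ERROR DECAY EXPONENT

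### A. Main Result

Let $\mathrm{EDE}^*(r)$ be the infimum of the EDE over all schemes with rates at most $r$. For an edge $\{i,j\}$, put $\rho_{\{i,j\}}=\min(r_{ij},r_{ji})$. Let $\mathcal E_S$ be the set of edges with an end in $S$.

**Theorem 3:** Suppose that $x(0)$ has a density and a finite moment of order above two.

(a) If $r_{ij}=r_{ji}$ on every edge that is not a bridge, then

$$\mathrm{EDE}^*(r)=\max_{S\neq\emptyset}\ \frac2{|S|}\Big(\sum_{i\in S}\log\big|(1+\alpha a_i)W_{ii}\big|-\rho(\mathcal E_S)\Big).\tag{9}$$

This covers symmetric rates on any connected graph and arbitrary rates on a tree.

(b) Order the $\lambda_i$ as $\lambda_{(1)}\le\dots\le\lambda_{(N)}$. For every $R\ge0$,

$$\min_{r(\mathcal L)\le R}\mathrm{EDE}^*(r)=-\min_{1\le m\le N}\frac{R+2(\lambda_{(1)}+\dots+\lambda_{(m)})}{m}.\tag{10}$$

(c) There is $\theta_N=O(\log^2N\log\log N)$, depending only on $N$, such that for arbitrary rates

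$$\mathrm{EDE}^*(\theta_Nr)\le-2\Gamma(r)\le\mathrm{EDE}^*(r).$$

Memoryless OA schemes achieve (9), (10) and the first inequality in (c).

### B. Proof of Theorem 3

*Part (a):* Write the right side of (9) as $-2\gamma$. Given $S$, let $F$ contain the link of smaller rate from each edge of $\mathcal E_S$ whose two rates differ. Such an edge is a bridge, so its other link lies on no cycle avoiding $F$. Every remaining edge of $\mathcal E_S$ contributes at most its common rate to $\frac12r(Z(S,F))$. Thus $\Phi(S)\le\rho(\mathcal E_S)$, and Theorem 1 gives $\mathrm{EDE}^*(r)\ge-2\gamma$.

Conversely, put $\delta_i=(\gamma-\lambda_i)^+$. Applying the definition of $\gamma$ to the members of $S$ with $\delta_i>0$ gives

$$\delta(S)\le\rho(\mathcal E_S)\qquad\text{for all }S.$$

Form a flow network with a source, a sink, and a node for each agent and each edge. Join the source to agent $i$ with capacity $\delta_i$, each agent to its incident edges with infinite capacity, and each edge $\{i,j\}$ to the sink with capacity $\rho_{\{i,j\}}$. A finite cut whose source side contains exactly the agents $S$ has capacity at least

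$$\delta(\mathcal N\setminus S)+\rho(\mathcal E_S)\ge\delta(\mathcal N).$$

By the max-flow min-cut theorem, some flow saturates all arcs leaving the source. Assign the flow from $i$ to $\{i,j\}$ to agent $i$ and the cycle $i\to j\to i$. This satisfies (5), and Theorem 2 applies.

*Part (b):* Write the right side of (10) as $-2\gamma$. The choice $F=\emptyset$ gives $\Phi(S)\le R/2$ for every $S$, so Theorem 1 yields $\mathrm{EDE}^*(r)\ge-2\gamma$.

Conversely, the definition of $\gamma$ gives $\sum_i(\gamma-\lambda_i)^+\le R/2$. Assign the amount $(\gamma-\lambda_i)^+$ to any cycle of length two through $i$. The resulting link rates support $\gamma$ and sum to at most $R$.

*Part (c):* The second inequality is Theorem 1. For the first we use the following result of Bringmann, Fischer, Haeupler and Latypov.

**Lemma 3** ([14, Theorem 2.1])**:** There is $\Lambda_N=O(\log N\log\log N)$ with the following property. For every directed graph on $N$ nodes with integer link lengths $\ell_l\in[1,3N^3]$, and every $D\ge1$, there is a random link set $F$ such that:

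- $\Pr[l\in F]\le\Lambda_N\ell_l/D$ for every link $l$;
- any two nodes that remain strongly connected after deleting $F$ are within distance $D$ of each other, in both directions, in the original graph.

Put $\delta_i=(\Gamma(r)-\lambda_i)^+$. Applying (4) to the members of $S$ with $\delta_i>0$ shows that

$$\delta(S)\le r(F)\quad\text{whenever $F$ meets every cycle through a member of }S.\tag{11}$$

For link lengths $\xi\ge0$, let $g_i$ be the length of a shortest cycle through $i$. By Farkas' lemma, $\theta r$ supports $\Gamma(r)$ provided that

$$\sum_i\delta_ig_i\le\theta\sum_lr_l\xi_l\qquad\text{for all }\xi\ge0.\tag{12}$$

Fix $\xi$ and $t>0$, and let $S_t=\{i:g_i\ge t\}$. Define $\xi_l^t=\min(1,2\xi_l/t)$ if $\xi_l\ge t/(2N)$, and $\xi_l^t=0$ otherwise. Every positive $\xi_l^t$ is at least $1/N$. The links set to zero contribute less than $t/2$ to the $\xi$-length of any cycle. So every cycle through a member of $S_t$ has $\xi^t$-length at least one. We claim that

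$$\delta(S_t)\le8\Lambda_N\sum_lr_l\xi_l^t .\tag{13}$$

If $N\le8\Lambda_N$, this follows from (11) with $F=\{l:\xi_l^t>0\}$.

Otherwise, apply Lemma 3 with $D=N^3$ and $\ell_l=\max(1,\lceil3D\xi_l^t\rceil)$. If a cycle through $i\in S_t$ avoided $F$, there would be a closed walk through $i$, and hence a cycle through $i$, of $\ell$-length at most $2D$. All such cycles have length at least $3D$, so $F$ meets them all.

The probability that $F$ contains a link with $\xi_l^t=0$ is at most $N^2\Lambda_N/D<1/2$. Conditioned on the complementary event, each other link lies in $F$ with probability at most

$$2\Lambda_N(3\xi_l^t+1/D)\le8\Lambda_N\xi_l^t .$$

Taking conditional expectations in (11) proves (13).

Finally, $\int_0^\infty\delta(S_t)\,dt=\sum_i\delta_ig_i$ and $\int_0^\infty\xi_l^t\,dt=2\xi_l(1+\log N)$. Integrating (13) therefore gives (12) with $\theta_N=16\Lambda_N(1+\log N)$. Theorem 2 completes the proof. □

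## VI. NUMERICAL EXAMPLE AND DISCUSSION

Consider five agents on a ring with the weights suggested in [1], so that $W_{ii}=0.6$ and $\det W=0.04$. Let $d_i=0.96$, and allow an average of two bits per iteration on each link. Since $|\mathcal E_S|\ge|S|$, the maximum in (9) is attained at $S=\mathcal N$. Evaluating the formulas gives the following values.

| Quantity | Exponent |
|---|---|
| Bound (1), from [1] | $-6.914$ |
| Received-rate bound, by the method of [4] | $-6.648$ |
| Optimal value (9) | $-3.876$ |

The best asymptotic factor by which the mean square error can shrink per iteration is $0.144^2$. This is about 21 times the factor allowed by (1).

The formulas also identify bottlenecks. If agent $i$ has a single neighbour $j$, then $\mathrm{EDE}\ge-2(\lambda_i+\rho_{\{i,j\}})$, however much rate is available elsewhere. When the aggregate rate can be allocated freely, (10) is a water-filling rule. The optimal exponent $-2\gamma$ satisfies

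$$\sum_i(\gamma-\lambda_i)^+=R/2,$$

and the graph matters only through the self-weights $W_{ii}$.

## VII. CONCLUSION

We determined the optimal error decay exponent of the quantised iteration (3) for symmetric link rates, for trees, and for an aggregate rate budget. In these settings, memoryless time-varying quantisers are as good as adaptive schemes that code across links. For unequal rates on edges other than bridges, the exact exponent remains open, and our bounds agree up to a polylogarithmic factor in the rates.

The lower bound also holds under further restrictions, such as a fixed alphabet size or quantisers designed without knowledge of the utilities. The matching construction does not meet those restrictions, and the optimal exponent under them is a separate question.
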